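# The Limits of Hashing: Tight Dimension Bounds for Data-Independent Feature Maps of Sparse, Bounded Logistic Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature hashing lets a linear classifier work in $d$ dimensions instead of $m$. This paper determines how small $d$ can be when the target is a logistic model with $n$ non-zero weights bounded by a constant $K\ge1$, each input has $k$ non-zero entries in $[-1,1]$, and the expected log loss may grow by at most $\epsilon$. For $\epsilon$ below an absolute constant, the answer is $\Theta(\min\{m,nk/\epsilon\})$. The lower bound holds for every data-independent random feature map, linear or not, with weights of any size in the reduced space. If in addition $nk\to\infty$, $\epsilon\log^{20}(nk)\to0$ and $m\epsilon/(nk)\to\infty$, the answer is $(1+o(1))\,nk\log\cosh(K/2)/\epsilon$, and ordinary signed hashing attains it.

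## 1 Introduction

Classifiers for text often have millions of features, too many for a small device. Senuma and Aizawa (2016) compress such classifiers in four stages: L1-regularization, feature hashing, Elias–Fano coding and randomized rounding. They assume that $n=o(\sqrt m)$ of the $m$ features matter and that each input contains $k=o(\sqrt m)$ features. Their proof hashes the trained model into $\Theta(\sqrt m)$ dimensions, and they leave open whether the guarantee survives when hashing comes before training.

How far can this stage be improved? One could use several hash functions, a dense projection or a nonlinear map, and then train freely in the new space. We bound what all such choices can achieve.

For the squared loss, a singular value calculation gives such a bound. The log loss grows only linearly, so a predictor can make rare, enormous errors at little cost, and these errors can dominate every singular value. The difference shows in the answer. A quadratic approximation of the loss predicts $nkK^2/(8\epsilon)$ dimensions, which is too high by a factor of about $K/4$ for large $K$.

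For a fixed weight bound $K\ge1$, our contributions are the following.

1. For all $m,n,k$ and all $\epsilon$ below an absolute constant, the optimal dimension of a data-independent feature map is $\Theta(\min\{m,nk/\epsilon\})$. No logarithmic factor is lost.
2. Under the asymptotic conditions in the abstract, the leading constant is $\log\cosh(K/2)$. No data-independent map then saves even a fixed percentage over signed hashing.
3. A reduction to $o(m)$ dimensions with vanishing excess loss is possible exactly when $nk=o(m)$. The sparsity assumptions of Senuma and Aizawa therefore permit a reduction, but not in general to $O(\sqrt m)$ dimensions, in either order of hashing and training.

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 states and proves the bounds. Section 5 applies them to the pipeline.

## 2 Related Work

Ganchev and Dredze (2008) used hashing to obtain small NLP models, and Weinberger et al. (2009) studied the signed version. Freksen et al. (2018) determined when it preserves Euclidean norms, and Jagadeesan (2019) extended this to several buckets per feature. Shah and Meinshausen (2018) gave upper bounds on the excess logistic risk of $b$-bit min-wise hashing. These results concern particular maps.

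Larsen and Nelson (2017) proved that nonlinear maps cannot beat the Johnson–Lindenstrauss bound when all distances must be preserved. Garg et al. (2026) showed that a linear map needs about $k^2$ dimensions, up to logarithmic factors, if every coordinate of every $k$-sparse input must be linearly recoverable. A small expected loss implies neither requirement.

The closest work is that of Kamath et al. (2020). Our Definition 4.1 is an excess-loss version of their probabilistic dimension complexity. They give spectral lower bounds for the squared loss. For the 0/1 loss, they show that one-sparse predictors on $\{\pm1\}^k$ need $\Omega(k)$ dimensions. The bounds of Malach and Shalev-Shwartz (2022) for convex losses restrict the norm of the weights. Malykhin (2024) shows that independent random variables resist low-dimensional approximation in $L_1$, although general orthonormal systems need not. To our knowledge, no earlier result gives the product $nk/\epsilon$, or its constant, for the log loss with unrestricted maps and weights.

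Several of our tools are borrowed. Cancelling low degrees by a signed combination of Riesz products comes from the proof of Pisier's inequality (see Iyer et al., 2020). Projecting a Gaussian vector onto a convex body follows Rothvoss (2017). Lemma 4.4 adapts a leverage argument of Cohen et al. (2015). The leading constant uses the change of density of Lewis (1978).

## 3 Notation

Logarithms are natural. The sets of inputs and of target models are

$$\mathcal X=\{x\in[-1,1]^m:\|x\|_0\le k\},\qquad \Theta=\{\theta\in[-K,K]^m:\|\theta\|_0\le n\}.$$

Put $\psi(t)=\log\cosh(t/2)$. The log loss of a score $t$ on a label $y\in\{0,1\}$ is $\psi(t)+(\frac12-y)t+\log2$. We write $\mathcal L_{\mathcal D}(f)$ for the expected loss of a score function $f$ under a distribution $\mathcal D$ on $\mathcal X\times\{0,1\}$. Labels are *drawn from* $\theta$ if $\Pr(y=1\mid x)=1/(1+e^{-\langle\theta,x\rangle})$.

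We use five elementary properties.

- **(P1)** $\psi$ is even and convex, $u\mapsto\psi(\sqrt u)$ is concave, and $2\psi(t)\le|t|\le2\psi(t)+2$.
- **(P2)** $|t|\le s+9\psi(t)/s$ for $0<s\le1$. Also $t^2\le9R\psi(t)$ if $|t|\le R$ and $R\ge1$. Both hold because $\psi(t)/t$ increases, $\psi(t)/t^2$ decreases, and $\psi(1)>1/9$.
- **(P3)** $\psi(z+t)+\psi(z-t)\le2\psi(z)+2\psi(t)$, by the addition formula for $\cosh$.
- **(P4)** If the true log-odds are $W$, the excess loss of a score $A$ is $\psi(A)-\psi(W)-\psi'(W)(A-W)\ge e^{-|W|}\psi(A-W)$. This follows by integrating $\psi''(W+t)\ge e^{-|W|}\psi''(t)$ twice.
- **(P5)** On $(-\frac12,\frac12)$, the convex conjugate is $\psi^*(t)=\int_0^t2\operatorname{artanh}(2u)\,du$. Hence $\psi^*(t)/t^2$ is continuous and increasing in $|t|$.

## 4 Optimal Feature Maps

### 4.1 Problem and results

**Definition 4.1.** The *excess loss* of a map $\phi:\mathcal X\to\mathbb R^d$ on $(\mathcal D,\theta)$ is

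$$\inf_{w\in\mathbb R^d}\mathcal L_{\mathcal D}(\langle w,\phi(\cdot)\rangle)-\mathcal L_{\mathcal D}(\langle\theta,\cdot\rangle).$$

Let $d^*=d^*(m,n,k,K,\epsilon)$ be the least $d\ge1$ for which some random map $\phi$ has expected excess loss at most $\epsilon$ for every $\mathcal D$ and every $\theta\in\Theta$.

**Theorem 4.2.** *There is an absolute constant $c>0$ such that, for all positive integers $m,n,k$, all $K\ge1$ and all $0<\epsilon\le c$,*

$$c\min\{m,\ nk/\epsilon\}\ \le\ d^*\ \le\ \min\{m,\ \lceil2nk\psi(K)/\epsilon\rceil\}.$$

**Theorem 4.3.** *Fix $K\ge1$. If $nk\to\infty$, $\epsilon\log^{20}(nk)\to0$ and $m\epsilon/(nk)\to\infty$, then*

$$d^*=(1+o(1))\,\frac{nk}{\epsilon}\log\cosh\frac K2,$$

*and signed feature hashing attains this value.*

The formula has a simple reading. Each of the $nk$ pairs of a model feature and an input feature collides with probability $1/d$. A collision can move the score from $0$ to $\pm K$, which costs $\psi(K)$. The lower bounds show that every other feature map pays this cost in some form.

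### 4.2 Error analysis of feature hashing

*Proof of the upper bounds.* The identity map gives $d^*\le m$. For hashing, give each feature $j$ an independent uniform bucket $h(j)\in[d]$ and sign $\sigma_j$. Let $\phi(x)_b=\sum_{h(j)=b}\sigma_jx_j$ and $w=\phi(\theta)$. For a fixed $x$, the score is $z+Z$, where $z=\langle\theta,x\rangle$ and

$$Z=\sum_{i<j}\mathbf 1[h(i)=h(j)]\,\sigma_i\sigma_ja_{ij},\qquad a_{ij}=\theta_ix_j+\theta_jx_i.$$

Since $\mathbb EZ=0$, the expected increase in loss is $\mathbb E\psi(z+Z)-\psi(z)$ for either label.

Apply (P3) to $\sigma_m,\sigma_{m-1},\dots$ in turn, and then to the signs within each resulting term. This bounds the increase by $\sum_{i<j}\psi(a_{ij})/d$. At most $nk$ of the $a_{ij}$ are non-zero, and $\sum_{i<j}a_{ij}^2\le nkK^2+z^2$. By the concavity in (P1), the increase is at most

$$\frac{nk\psi(K)}d\Big(1+\frac{z^2}{nkK^2}\Big).\tag{1}$$

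As $z^2\le nkK^2$, this proves the upper bound of Theorem 4.2.

For Theorem 4.3, (1) suffices when $z^2\le\sqrt{nk}$. Otherwise, separating the cases $|Z|\le|z|/2$ and $|Z|>|z|/2$ gives

$$\psi(z+Z)-\psi(z)-\psi'(z)Z\le Z^2\big(e^{-|z|/2}+2/|z|\big).$$

Since $\mathbb EZ^2\le2nkK^2/d$, the increase is then $o(nk/d)$. □

### 4.3 A lower bound for all sparsities

Both lower bounds draw $\theta$ and $x$ independently and compare two matrices indexed by them:

$$W=\langle\theta,x\rangle,\qquad A=\langle w(\theta),\phi(x)\rangle.$$

The matrix $A$ has rank at most $d$. To *delete* a value of $\theta$ or $x$ is to set $A$ to zero there, which does not increase the rank.

A small log loss controls little more than the first moment of $A$, so we must test $A$ against an essentially bounded function. Linear test functions detect low rank, but they are unbounded. We make them bounded by adding nonlinear terms that are nearly uncorrelated with every low-rank matrix whose entries are not too large. The next lemma controls the entries.

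**Lemma 4.4.** *Let $\mathcal F$ be a finite subset of a space of functions of dimension at most $d$. Let $x_0,\dots,x_T$ be i.i.d. If each $f\in\mathcal F$ satisfies $\sum_{t=1}^Tf(x_t)^2\le R^2$ with probability at least $1/2$, then $\Pr(\max_{f\in\mathcal F}|f(x_0)|>R)\le4d/T$.*

*Proof.* The leverage of $x_t$ is the supremum of $f(x_t)^2/\sum_{s=0}^Tf(x_s)^2$ over the space, with $0/0=0$. The leverages are the diagonal entries of an orthogonal projection of rank at most $d$. By symmetry, the leverage of $x_0$ has mean at most $d/T$. If $|f(x_0)|>R$ for some $f\in\mathcal F$, this leverage is at least $1/2$ with conditional probability at least $1/2$. □

We also use three published facts.

- For a centered Gaussian vector $X$, $\Pr(|X_i|\le t\text{ for all }i)\ge\prod_i\Pr(|X_i|\le t)$ (Šidák, 1967).
- For a standard Gaussian vector $X$ and a closed set $\mathcal K$, $\mathbb E\operatorname{dist}(X,\mathcal K)^2\le2\log(1/\Pr(X\in\mathcal K))$. This follows from the transport inequality of Talagrand (1996).
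- A mean-zero function of independent standard Laplace variables that is 1-Lipschitz in the Euclidean norm has exponential tails with absolute constants (Bobkov and Ledoux, 1997).

**Proposition 4.5.** *There is an absolute constant $c_1>0$ with the following property. For all $m,n,k$, $K\ge1$ and $0<\epsilon\le c_1$, there is one distribution of inputs such that every random map of dimension $1\le d<c_1\min\{m,nk/\epsilon\}$ fails on some $\theta\in\Theta$: with labels drawn from $\theta$, its excess loss exceeds $\epsilon$ with probability greater than $c_1$.*

The excess loss is non-negative for such labels. Applying the proposition to $\epsilon/c_1$ and using Markov's inequality gives the lower bound of Theorem 4.2 with $c=c_1^2$.

*Proof.* The letter $C$ denotes absolute constants. We choose $\delta$ small in terms of these, and then $c_1$ small in terms of $\delta$.

**Step 1: the distribution.** Set

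$$M=\lfloor\min\{m,\delta^6nk/\epsilon\}\rfloor,\qquad\mu=\max\{\epsilon/\delta^4,\ \delta^2/M\}.$$

For small $c_1$, the number $M$ is as large as we wish, $d\le M/20$, and $\mu\le\delta^2$. Since $\delta^2\le\mu M\le\delta^2nk$, there are reals $n'\in[\delta,\delta n]$ and $k'\in[\delta,\delta k]$ with $n'k'=\mu M$.

We use only $M$ features. The coordinates of $8\theta$ and $x$ are independent, symmetric and $\{0,\pm1\}$-valued. They are non-zero with probabilities $n'/M$ and $k'/M$, respectively. The input distribution is that of $x$, replaced by $0$ when $\|x\|_0>k'/\delta$. All expectations below refer to the unmodified $x$.

Name the two vectors $8\theta$ and $x$ as $\xi$ and $\eta$, in the order that makes their respective densities $q$ and $p$ satisfy $q\le p$. Then

$$W=\langle\xi,\eta\rangle/8,\qquad Mpq=\mu,\qquad\delta/M\le q\le M^{-1/2},\qquad p\le\delta.$$

Suppose that the conclusion is false. By averaging, fix $\phi$ for which the $\theta\in\Theta$ with excess loss above $\epsilon$ have total probability at most $c_1$.

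**Step 2: deletions.** First delete each $\theta$ with $\|\theta\|_0>n'/\delta$ and each $x$ with $\|x\|_0>k'/\delta$. Next delete each $\theta$ with excess loss above $\epsilon$. For the others, choose $w(\theta)$ with excess at most $2\epsilon$. Let $\mathcal G$ be the current set of undeleted pairs and put

$$\Delta=\mathbf 1_{\mathcal G}\,e^{-|W|}\psi(A-W).$$

By (P4), $\mathbb E_x\Delta\le2\epsilon$ for every $\theta$.

Each remaining $\theta$ has $\mathbb E_xe^{|W|}\le e^{\mu/\delta}\le2$. Cauchy–Schwarz and (P1) give $\mathbb E_x|A|^{1/2}\le C$. Since $\|f\|_2\le(\sum_t|f_t|^{1/2})^2$ for any vector $f$, Lemma 4.4 applies with $T=M^2$ and $R=CM^4$. Delete the exceptional $x$, which have probability at most $1/M$.

Finally delete each $\xi$ with $\mathbb E_\eta\Delta>\delta\mu$. These have probability at most $2\delta^3$. Now

$$|A|\le CM^4,\qquad\max_\xi\mathbb E_\eta\Delta\le\delta\mu,\qquad\mathbb E[W^2\mathbf 1_{\mathcal G^c}]\le C\delta\mu.\tag{2}$$

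To verify the last bound, note that $\mathbb E[W^2\mid\theta]=(k'/M)\|\theta\|_0/64$. The first deletion removes at most

$$n'\Pr\big(\mathrm{Bin}(M-1,n'/M)\ge\lfloor n'/\delta\rfloor\big)\le2\delta n'$$

from $\mathbb E\|\theta\|_0$. Each later deletion has probability at most $2\delta^3$. Since $\mathbb E\|\theta\|_0^2\le2n'^2/\delta$, it removes at most $2\delta n'$ by Cauchy–Schwarz. The argument for $x$ is the same.

**Step 3: a bounded vector that $A$ cannot see.** The vectors $\mathbb E_\xi[A(\xi,\eta)\xi]$ span a space $V\subseteq\mathbb R^M$ of dimension at most $d$. We find a bounded vector in $V^\perp$ that correlates with $\eta$.

Generate $\eta$ from independent standard Laplace variables $\gamma_j$. With $r_j=|\gamma_j|-\log(1/p)$, put

$$\eta_j=\operatorname{sign}(\gamma_j)\mathbf 1[r_j>0],\qquad\tilde\eta_j=\operatorname{sign}(\gamma_j)H((r_j)_+),\qquad\rho_j=\min\{1,(r_j+1)_+\}.$$

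Here $H$ is the increasing map from the exponential law to the half-normal law. Its derivative is a Gaussian Mills ratio, so it is at most $\sqrt{\pi/2}$. Given the support $S$ of $\eta$, the vector $\tilde\eta$ is standard Gaussian on $S$. Also $\rho_j\ge|\eta_j|$ and $\mathbb E\rho_j\le ep$.

Define $z$ by letting $20z$ be the Euclidean projection of $\tilde\eta$ onto $V^\perp\cap[-10,10]^M$. Then $z$ is an odd, $C$-Lipschitz function of $\gamma$, and $\|20z\|_2\le\|\tilde\eta\|_2$.

Let $\Pi$ be the orthogonal projection onto $V^\perp$. Given $S$, the coordinates of $\Pi\tilde\eta$ have variances at most $1$, with sum at most $|S|$. The inequalities of Šidák and Chebyshev give $\Pr(\|\Pi\tilde\eta\|_\infty\le10\mid S)\ge e^{-|S|/50}$. Hence the mean squared distance from $\tilde\eta$ to $\{u\in\mathbb R^S:\|\Pi u\|_\infty\le10\}$ is at most $|S|/25$. The component of $\tilde\eta$ in $V$ has mean squared length at most $pd$, so

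$$\mathbb E\|20z-\tilde\eta\|_2^2\le pd+Mp/25\le0.09Mp.$$

Therefore

$$\mathbb E\langle20z,\eta\rangle\ge(\sqrt{2/\pi}-0.3)Mp\ge0.49Mp.\tag{3}$$

**Step 4: the test function.** Let $b_i=z_i^2+\rho_i/2\in[0,1]$ and $\beta_i=\mathbb Eb_i$. Then $q\sum_i\beta_i\le2\mu$, so the event $\Gamma=\{q\sum_ib_i\le1\}$ fails with probability at most $2\mu$. With $\iota=\sqrt{-1}$, set

$$v_i=\iota z_i\xi_i-(b_i-\beta_i)(\xi_i^2-q).$$

Given $\gamma$, these variables are independent and have mean zero.

Fix distinct $\lambda_1,\dots,\lambda_{49}\in[\frac12,1]$. By solving a Vandermonde system, choose real $\alpha_s$ so that $a_r=\sum_s\alpha_s\lambda_s^r$ equals $1$ for $r=1$ and $0$ for $2\le r\le49$. All $|a_r|$ are at most $C$. Writing $e_r$ for the elementary symmetric polynomials, define

$$g=\mathbf 1_\Gamma\operatorname{Im}\sum_s\alpha_s\prod_i(1+\lambda_sv_i)=\mathbf 1_\Gamma\big(\langle z,\xi\rangle+\operatorname{Im}f_\gamma(\xi)\big),\qquad f_\gamma=\sum_{r\ge50}a_re_r(v).$$

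Let $\lambda\in[\frac12,1]$. If $\xi_i=0$, then $|1+\lambda v_i|\le1+qb_i$. For $\xi_i\ne0$, observe that

$$|1-\lambda b_i\pm\iota\lambda z_i|^2\le1-\lambda b_i+\lambda z_i^2\le e^{-\rho_i/4}.$$

This gives $|1+\lambda v_i|\le e^{-\rho_i/8}+qb_i+\beta_i\le\exp(-\rho_i/8+2qb_i+2\beta_i)$. Multiplying over $i$, we obtain an absolute constant $C_0\ge1$ such that

$$|g|\le\omega(\xi)e^{-|W|},\qquad\omega(\xi)=C_0\exp\Big(2\sum_i\beta_i\xi_i^2\Big),\qquad\mathbb E\omega\le C.\tag{4}$$

Next, $\tau=\sum_i\mathbb E_\xi|v_i|^2\le q\sum_i(2b_i+\beta_i)$ is at most $3$ on $\Gamma$ and has mean at most $6\mu$. Products of the $v_i$ over distinct sets are orthogonal, so

$$\mathbb Eg^2\le C\,\mathbb E[\mathbf 1_\Gamma(e^\tau-1)]\le C\mu.\tag{5}$$

Given $\gamma$, the function $f_\gamma$ is orthogonal to $W$. Cauchy–Schwarz bounds the contribution of $\Gamma^c$ to (3) by $CMp\sqrt{\mu/\delta}\le C\sqrt\delta\,Mp$. Hence

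$$\mathbb E[gW]=\frac q8\,\mathbb E[\mathbf 1_\Gamma\langle z,\eta\rangle]\ge\mu/400.\tag{6}$$

**Step 5: $g$ is almost orthogonal to $A$.** The term $\langle z,\xi\rangle$ contributes nothing to $\mathbb E[gA]$, because $z\in V^\perp$. For the other term, take an independent copy $\gamma'$ and mark its quantities by primes. In $L_2(\xi)$,

$$\langle f_\gamma,f_{\gamma'}\rangle=\sum_{r\ge50}a_r^2e_r(u),\qquad u_i=qz_iz_i'+q(1-q)(b_i-\beta_i)(b_i'-\beta_i).$$

Let $\nu=|\sum_iu_i|+\|u\|_2$. For complex $t$,

$$\Big|\prod_i(1+tu_i)\Big|\le\exp\Big(|t|\,\Big|\sum_iu_i\Big|+\tfrac12|t|^2\|u\|_2^2\Big).$$

Cauchy's estimate on $|t|=1/\nu$ gives $|e_r(u)|\le e\nu^r$. On $\Gamma\cap\Gamma'$ the inner product is also at most $C$ in modulus, since $\tau,\tau'\le3$. Together, these facts bound it by $C\nu^{50}$ on $\Gamma\cap\Gamma'$.

Fix $\gamma'$ satisfying $\Gamma'$. Then $\|u\|_2\le C\sqrt q$, and $\sum_iu_i$ is a mean-zero, $C\sqrt q$-Lipschitz function of $\gamma$. Laplace concentration gives $\mathbb E_\gamma\nu^{100}\le Cq^{50}\le CM^{-25}$. So the operator $\Sigma=\mathbb E[\mathbf 1_\Gamma f_\gamma f_\gamma^*]$ has Hilbert–Schmidt norm at most $CM^{-25/2}$.

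Let $P$ project onto the complex span of the functions $A(\cdot,\eta)$. Then

$$\mathbb E[\mathbf 1_\Gamma\|Pf_\gamma\|^2]=\operatorname{tr}(P\Sigma)\le C\sqrt d\,M^{-25/2}\le CM^{-12}.$$

With (2), this gives $|\mathbb E[gA]|\le CM^{-2}$.

**Step 6: the contradiction.** Where $g\ne0$, apply (P2) with $s=\sqrt\delta\,|g|e^{|W|}/\omega$, which is at most $1$ by (4). We have $g^2e^{|W|}/\omega\le g^2$ if $W=0$, and $g^2e^{|W|}/\omega\le|g|\le8|gW|$ otherwise. Thus

$$\mathbf 1_{\mathcal G}|g||A-W|\le\sqrt\delta\,(g^2+8|gW|)+9\omega\Delta/\sqrt\delta.$$

By (2), (4), (5) and $\mathbb EW^2=\mu/64$, the right side has mean at most $C\sqrt\delta\,\mu$. So does $|gW|\mathbf 1_{\mathcal G^c}$. Since $A=0$ outside $\mathcal G$, (6) yields

$$\mu/400\le\mathbb E[gW]\le C\sqrt\delta\,\mu+CM^{-2}.$$

As $\mu\ge\delta^2/M$, this is impossible for small $\delta$ and large $M$. □

### 4.4 The leading constant

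The test function above loses a constant factor. To avoid the loss, we use Lewis's theorem to associate a matrix of "collisions" with an arbitrary map, and then count isolated collisions.

*Proof of the lower bound in Theorem 4.3.* Fix a small $\delta>0$. Constants in $O(\cdot)$ may depend on $K$ and $\delta$. Put

$$Q=\lceil1/(\delta\epsilon)\rceil,\qquad\mu=1/Q,\qquad M=nkQ.$$

Eventually $M\le m$. We may assume $d=d^*\le M$, since otherwise the bound already holds. We also use

$$\tau=\mu^{1/10},\qquad B=\lceil\delta^{-2}\rceil,\qquad D=B/\tau^2=O(\mu^{-1/5}),\qquad L=10\log M.$$

The hypothesis on $\epsilon$ gives $\tau L^2\to0$.

**Step 1: the distribution.** Let $n_1=\min\{n,k\}$ and $n_2=\max\{n,k\}$. Identify $M$ features with $[n_1]\times[n_2]\times[Q]$. For each $a\le n_1$, choose $i_a$ uniformly among features with first coordinate $a$. For each $b\le n_2$, choose $j_b$ uniformly among features with second coordinate $b$. Let $\xi$ have uniform signs $s_a$ at the $i_a$, and let $\eta$ have uniform signs $t_b$ at the $j_b$. All other entries are zero, and all choices are independent.

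Set $(\theta,x)=(K\xi,\eta)$ if $n\le k$, and $(\theta,x)=(K\eta,\xi)$ otherwise. A feature occurs in $\xi$ with probability $q=n_1/M$ and in $\eta$ with probability $p=n_2/M$. Thus

$$q\le p\le\mu,\qquad n_1p=n_2q=Mpq=\mu.$$

Let $N$ count the shared features, so that $|W|\le KN$. Given either vector, $N$ is a sum of independent indicators with total mean $\mu$. Hence $Z_\theta=\mathbb E_x[Ne^{KN}]=O(\mu)$.

Let $\mathcal D_\theta$ draw $x$ with density $1-\delta+\delta Ne^{KN}/Z_\theta$ relative to the law above, and draw labels from $\theta$. Expectations below refer to the original law. By averaging, fix $\phi$ and weights $w(\theta)$ with mean excess at most $(1+\delta)\epsilon$. Property (P4) gives

$$\mathbb E[\mathbf 1_{N=0}\psi(A)]\le(1+3\delta)\epsilon,\qquad\mathbb E[N\psi(A-W)]=O(\mu^2).$$

Using (P2) with $s=\sqrt\mu$, and then (P1) on $\{N\ge1\}$, we obtain

$$\mathbb E[N|A-W|]=o(\mu),\qquad\mathbb E\psi(A)\le(1+(3+K)\delta)\epsilon=O(\mu).\tag{7}$$

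**Step 2: deletions.** Delete each $\theta$ and each $x$ for which the conditional mean of $\psi(A)$ exceeds $\mu/\tau$. By (P1), $\psi(\|f\|_2)\le\sum_t\psi(f_t)$ for any vector $f$. So Lemma 4.4 applies with $T=\lceil M/\tau\rceil$ and $R=4T\mu/\tau+2=O(M\mu/\tau^2)$. Delete its exceptional inputs too.

The deleted sets have probability $O(\tau)$, and $N^2$ has conditional mean at most $2\mu$ given either vector. Therefore (7) still holds. By (P2), we now also have

$$|A|=O(M),\qquad\sqrt{d\,\mathbb EA^2}=O(M\mu/\tau).\tag{8}$$

**Step 3: the collision matrix.** Partition the features into $\lceil M/B\rceil$ parts of size at most $B$. Let $V$ be spanned by the indicators of the parts and the vectors $\mathbb E_\xi[A\xi]$. Its dimension $d'$ is at most $d+\lceil M/B\rceil$.

No coordinate vanishes identically on $V$. The $\ell_1$ case of the theorem of Lewis (1978) therefore supplies numbers $\pi_i>0$ and unit vectors $u_i\in\mathbb R^{d'}$ with

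$$\sum_i\pi_iu_iu_i^{\mathsf T}=I,\qquad V=\{(\pi_i\langle u_i,z\rangle)_i:z\in\mathbb R^{d'}\}.$$

Put $G_{ij}=\langle u_i,u_j\rangle\in[-1,1]$ and $\Lambda=\sum_j1/\pi_j$. Then

$$\sum_i\pi_i=d',\qquad\sum_i\pi_iG_{ij}^2=1,\qquad\sum_iG_{ij}v_i=v_j/\pi_j\quad(v\in V).\tag{9}$$

Applying the last identity to the indicator of a part gives $1/\pi_j\le B$. Consequently

$$\sum_iG_{ij}^2\le B,\qquad\sum_{i,j}G_{ij}^2\le\sum_{i,j}G_{ij}^2\frac{\pi_i}{\pi_j}=\Lambda,\qquad\frac{M^2}{d'}\le\Lambda\le BM.\tag{10}$$

The middle inequality uses symmetry and $\pi_i/\pi_j+\pi_j/\pi_i\ge2$.

Call $i$ and $j$ *neighbors*, written $i\sim j$, if $|G_{ij}|>\tau$. Each feature has at most $D$ neighbors, so the adjacency matrix has norm at most $D$. Two features *clash* if they have a common neighbor. Let $c_b$ indicate that $j_b$ clashes with no other $j_{b'}$, and let $c_\xi$ indicate that no two of the $i_a$ clash. Both $\Pr(c_b=0\mid j_b)$ and $\Pr(c_\xi=0)$ are at most $D^2\mu$.

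Define

$$\ell=\sum_{a,b}s_at_bc_bG_{i_aj_b},\qquad X=\sum_bt_bc_b\,\xi_{j_b}/\pi_{j_b}.$$

By (9), $\mathbb E[A\ell]=\mathbb E[AX]$. Since $|X|\le BN$, (7) gives

$$\mathbb E[A\ell]=\mathbb E[WX]+o(\mu)=Kpq\Lambda+o(\mu).\tag{11}$$

**Step 4: making $\ell$ bounded.** Write $\ell=\ell_1+\ell_2$, where $\ell_1$ contains the terms with $i_a\sim j_b$. Let $Y$ count those pairs $(a,b)$. Let $\kappa_{ab}$ indicate that $i_{a'}\sim j_{b'}$ for some $a'\ne a$ and $b'\ne b$. Put

$$g_1=\sum_{i_a\sim j_b}s_at_bc_bG_{i_aj_b}(1-\kappa_{ab}).$$

All non-zero terms have the same $b$. Indeed, two terms with different $b$ are excluded by $\kappa$ if their $a$ differ, and by $c_b$ if their $a$ agree. Thus $|g_1|\le D\,\mathbf 1[Y\ge1]$ and $|c_\xi g_1|\le1$.

We claim that there is an event $\mathcal E$, of probability $1-O(M^{-9})$, on which

$$Y\le2DL,\qquad|\ell_2|=O(\tau L^2)=o(1).$$

We use the following Chernoff bound: a sum of independent variables in $[0,s]$ exceeds twice its mean plus $sL$ with probability at most $e^{-L}$.

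Given $\eta$, the number of $i_a$ with a neighbor among the $j_b$ has mean at most $D\mu$. This gives the bound on $Y$. Next, $\sigma_i^2=\sum_{b:j_b\not\sim i}G_{ij_b}^2$ has mean at most $pB$ and terms at most $\tau^2$. So all $\sigma_i^2$ are $O(\tau^2L)$ with the required probability. Given such an $\eta$, the sum $\sum_a\sigma_{i_a}^2$ has mean at most $\mu B$, and so it is $O(\tau^2L^2)$ with the required probability. Finally, Hoeffding's inequality, applied first to the $t_b$ for each $a$ and then to the $s_a$, gives $|\ell_2|\le2L(\sum_a\sigma_{i_a}^2)^{1/2}$. This proves the claim.

Our test function is $g=(c_\xi g_1+\ell_2)\mathbf 1_{\mathcal E}$. Given the positions, the products $s_at_b$ are orthonormal. With (10), this yields

$$|g|\le1+o(1),\qquad\mathbb Eg^2\le pq\Lambda.\tag{12}$$

**Step 5: a spectral bound.** For a function $F(\xi,\eta)$, let $\|F\|_{\rm op}$ be the supremum of $\mathbb E[f(\xi)Ff'(\eta)]$ over $f,f'$ of unit $L_2$ norm. Put $F^\circ=F-\mathbb E_\xi F-\mathbb E_\eta F+\mathbb EF$.

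Let $\kappa$ be any one of the $\kappa_{ab}$. We first show that

$$\|\kappa^\circ\|_{\rm op}\le2D\sqrt{pq}.\tag{13}$$

It suffices to bound $\mathbb E[f\kappa f']$ for mean-zero unit functions of the positions on which $\kappa$ depends. In proving (13), let $a$ and $b$ range over those positions. Expand $f=\sum_af_a$ and $f'=\sum_bf'_b$ in martingale differences.

Let a superscript on $\kappa$ mean that the corresponding position is omitted. In $\mathbb E[f_a\kappa f'_b]$, we may replace $\kappa$ by $\kappa-\kappa^a-\kappa^b+\kappa^{ab}$, because each added term is independent of $i_a$ or of $j_b$. This second difference has modulus at most

$$\mathbf 1[i_a\sim j_b]+\sum_{a'\ne a,\ b'\ne b}\mathbf 1[i_a\sim j_{b'}]\,\mathbf 1[i_{a'}\sim j_b].$$

For the first term, put $F_i=\mathbb E[\,|f_a|\mid i_a=i]$, where $i$ determines $a$, and define $F'_j$ likewise. Then $q\sum_iF_i^2\le1$ and $p\sum_jF_j'^2\le1$. The total contribution is at most

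$$pq\sum_{i\sim j}F_iF'_j\le D\sqrt{pq}.\tag{14}$$

For the second term, put $F_{ii'}=\mathbb E[\,|f_a|\mid i_a=i,\ i_{a'}=i']$ and define $F'_{jj'}$ likewise. Now $q^2\sum F_{ii'}^2\le n_1$ and $p^2\sum F_{jj'}'^2\le n_2$. The tensor square of the adjacency matrix has norm at most $D^2$, so the contribution is at most $D^2pq\sqrt{n_1n_2}=D^2\mu\sqrt{pq}$. Since $D\mu\le1$, (13) follows.

Now consider

$$J=\sum_{i_a\sim j_b}s_at_bc_bG_{i_aj_b}\kappa_{ab}^\circ.$$

For arbitrary unit functions $f(\xi)$ and $f'(\eta)$, set $\hat f_a=\mathbb E[fs_a\mid\text{positions}]$ and $\hat f'_b=c_b\,\mathbb E[f't_b\mid\text{positions}]$. By Bessel's inequality, the squared norms in each family sum to at most $1$.

In the $(a,b)$ term of $\mathbb E[fJf']$, condition on $i_a$ and $j_b$, which $\kappa_{ab}^\circ$ does not involve, and apply (13). Then apply (14) with $F_i^2=\mathbb E[\hat f_a^2\mid i_a=i]$ and the analogous $F'_j$. The result is

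$$\|J\|_{\rm op}\le2D^2pq=2D^2\mu/M.\tag{15}$$

**Step 6: replacing $\ell$ by $g$.** For every $\xi$, we have $\mathbb E_\eta Y\le D\mu$. By (P1) and Step 2,

$$\mathbb E_\eta\big[|A|\mathbf 1_{Y\ge1}\big]\le2\mu/\tau+2D\mu=O(D\mu).\tag{16}$$

Decompose

$$\ell-g=J+(\ell_1-g_1-J)+(1-c_\xi)g_1+(c_\xi g_1+\ell_2)\mathbf 1_{\mathcal E^c}.$$

We bound the correlation of each of the four terms with $A$.

1. Since $A$ has rank at most $d$, (8) and (15) give $|\mathbb E[AJ]|\le\sqrt{d\,\mathbb EA^2}\,\|J\|_{\rm op}=O(\mu^{3/2})$.
2. Both $\mathbb E_\xi\kappa_{ab}$ and $\mathbb E_\eta\kappa_{ab}$ are at most $D\mu$, so $|\ell_1-g_1-J|\le2D\mu Y$. On $\mathcal E$, (16) bounds the contribution by $O(D^3L\mu^2)=O(L\mu^{7/5})$. Off $\mathcal E$, it is $O(M^{-7})$, since $Y\le M$.
3. By (16), the third term contributes $O(D^2\mu\cdot D\cdot D\mu)=O(\mu^{6/5})$.
4. The last term has modulus at most $M$ and contributes $O(M^{-7})$.

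As $\mu\ge1/M$, all of these are $o(\mu)$. By (11), $\mathbb E[Ag]=Kpq\Lambda+o(\mu)$.

**Step 7: duality.** Let $\alpha=\psi'(K)<1/2$, so that $\alpha K-\psi^*(\alpha)=\psi(K)$. Fenchel's inequality gives $\psi(A)\ge\alpha gA-\psi^*(\alpha g)$. By (P5) and (12), $\psi^*(\alpha g)\le(\psi^*(\alpha)+o(1))g^2$. Taking expectations and using (10), we find

$$\mathbb E\psi(A)\ge\psi(K)pq\Lambda-o(\mu)\ge\frac{nk\psi(K)}{d'}-o(\mu).$$

Compare this with (7). Since $d'\le d+2\delta nk/\epsilon$,

$$d\ge\Big(\frac{\psi(K)}{1+(3+K)\delta}-2\delta-o(1)\Big)\frac{nk}\epsilon.$$

Letting $\delta\to0$ finishes the proof. □

## 5 Consequences for the Pipeline

### 5.1 The number of buckets

**Corollary 5.1.** *Fix $K\ge1$ and let $m\to\infty$.*

1. *Data-independent maps of dimension $o(m)$ with worst-case expected excess loss $o(1)$ exist if and only if $nk=o(m)$.*
2. *If $n=k=\lfloor m^{1/3}\rfloor$, every such map of dimension $O(\sqrt m)$ eventually has excess loss above $c_1$ with probability above $c_1$, on some problem with labels drawn from a member of $\Theta$.*

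*Proof.* If $nk=o(m)$, use the upper bound of Theorem 4.2 with $\epsilon=\sqrt{nk/m}$. For the converse, use its lower bound with $\epsilon=c$. The second claim is Proposition 4.5 with $\epsilon=c_1$. □

The example in the second claim satisfies the assumptions of Senuma and Aizawa (2016). The optimal loss is at most $\log2$, so a constant excess also rules out a multiplicative guarantee of $1+o(1)$. Thus the choice of $\Theta(\sqrt m)$ buckets in their proof does not work in general. That proof counts collisions within an input, while the loss comes from collisions between the input and the model, and an unbiased score does not give an unbiased loss.

This does not contradict their bound on the number of bits. Their assumptions imply $nk=o(m)$, so for fixed $K$ the hashing stage can use more buckets and still reduce the dimension.

### 5.2 Practical settings

**Hashing before training.** The lower bounds allow every weight vector in the reduced space, so they apply to both orders of hashing and training. The upper bounds use $\phi(\theta)$, which has at most $n$ non-zero entries and L1 norm at most $\|\theta\|_1$. This vector is therefore feasible for L1-constrained training after hashing. As far as approximation error is concerned, the two orders obey the same bounds. We do not analyze estimation error.

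**Unlabeled data.** Proposition 4.5 uses one input distribution for all targets. A feature map learned from any amount of unlabeled data therefore still needs $\Omega(\min\{m,nk/\epsilon\})$ dimensions.

**Indicator features.** The hard inputs take values in $\{0,\pm1\}$. Splitting each feature into two indicators doubles $m$ and $n$. For $m,n\ge2$, the lower bound of Theorem 4.2 therefore also holds for inputs in $\{0,1\}^m$, with a smaller constant.

## 6 Conclusions

For sparse logistic models with bounded weights and sparse inputs, data-independent feature maps need $\Theta(\min\{m,nk/\epsilon\})$ dimensions once $\epsilon$ is below an absolute constant. In the range of Theorem 4.3, signed hashing is optimal among these maps, including the leading constant. Further savings in dimension there must come from the labels, from a nonlinear predictor, or from knowledge of the data distribution.

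Three questions remain open: the leading constant outside the range of Theorem 4.3, the dependence on $K$ when $K$ grows, and the corresponding bound for classification error.
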